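# Keeping a Planted Coloring Quiet in a Changing Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coloring planted in a sparse random graph is quiet up to the condensation threshold $c_c$. We ask whether it can stay quiet while the graph changes. In each round the coloring is moved by a local rule that preserves the uniform measure on proper colorings. A fraction $\varepsilon$ of the edges is then replaced by random edges compatible with it. For every number of colors $q\ge3$ we prove that the relevant threshold is now the tree reconstruction (clustering) threshold $c_d$. Above $c_d$, a computationally unbounded observer who sees only the graphs detects the planting after a bounded number of rounds, and the bound does not depend on the rule. Below $c_d$ and for small $\varepsilon$, block heat-bath dynamics makes the relative entropy leaked per replaced edge arbitrarily small. We also find the exact optimal leak as $\varepsilon\to0$, at every degree.

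---

Planting produces a constraint satisfaction problem together with a solution: the solution is drawn first and the constraints are drawn to fit it. Krzakala and Zdeborová [1] argued that for graph coloring this is *quiet*. As long as the average degree $c$ is below the condensation threshold $c_c$, the planted graph has the typical properties of a purely random one. This is now a theorem [2–4]. Quietness survives the clustering transition at $c_d\le c_c$, which is what makes planted instances attractive as hard benchmarks and as secrets.

These results concern a single graph. Suppose instead that old constraints expire and new ones arrive, while someone must hold a solution at all times. A solution that never moves is eventually exposed by the accumulated edges. The natural defense is to keep it moving, for instance by many Monte Carlo sweeps between updates of the graph. Can a moving solution stay quiet?

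In this Letter we answer the question for all local moves that keep the coloring in equilibrium, measuring quietness by relative entropy per edge. For a slowly changing graph the answer is yes below $c_d$. Above $c_d$ it is no, at any speed of the moves or of the graph. Thus $c_d$, where the entropy of solutions has no singularity, is a sharp information-theoretic threshold for the sequence of graphs. For $c_d<c<c_c$ every snapshot is quiet, and yet a bounded number of them reveals the planting.

***Hiding in a changing graph —*** Fix $q\ge3$, $c>0$ and $\varepsilon\in(0,1]$. Put $M=\lfloor cN/2\rfloor$ and $K=\lceil\varepsilon M\rceil$. A graph on $N$ vertices is a list of $M$ ordered pairs of distinct vertices.

In the *planted ensemble*, $(G,\sigma)$ is uniform among all pairs in which $\sigma$ properly colors $G$. Given $G$, the coloring follows the uniform measure $\mu_G$ on proper colorings. Given $\sigma$, the edges are independent and uniform among its $b(\sigma)$ bichromatic ordered pairs. The law of $\sigma$ is proportional to $b(\sigma)^M$, which has density at most $N^{O(1)}$ with respect to the uniform choice made in [1]. Hence, except with probability $e^{-\Omega(N^{1/3})}$, the coloring is *balanced*: every class has size within $N^{2/3}$ of $N/q$.

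Start from a planted pair $(G_0,\sigma_0)$. Round $t$ has two steps.

1. *Recoloring.* Set $\sigma_t=A(G_{t-1},\sigma_{t-1},\xi)$, where $\xi=(\xi_v)$ are fresh independent random labels on the vertices.
2. *Rewiring.* Choose $K$ positions of the list uniformly and overwrite them with independent uniform pairs that are bichromatic for $\sigma_t$. This gives $G_t$.

The rule $A$ is public and may depend on $N$. We call it a *local equilibrium rule* if it has two properties.

- It preserves $\mu_G$ for every colorable $G$. Then $(G_{t-1},\sigma_t)$ and $(G_t,\sigma_t)$ are always planted pairs.
- For each $r$ there is a map $A_r$ whose output at $v$ depends only on $G$ and on $(\sigma,\xi)$ within distance $r$ of $v$. On a planted input, $A$ and $A_r$ differ at a random vertex with probability at most $\theta_r+o(1)$, where $\theta_r^{1/r}\to0$.

Every finite-range rule preserving $\mu_G$ qualifies, reversible or not, and it may use the whole graph. Glauber or Metropolis dynamics run for any fixed time $S$ also qualifies. Indeed, influence from beyond distance $r$ needs a path of $r+1$ vertices updated in order, and the expected number of these is at most $c^rS^{r+1}/(r+1)!+o(1)$.

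The observer sees $G_0,\dots,G_T$ and the overwritten positions. Let $P$ be the law of these data, and $Q$ their law when every edge is a uniform pair and nothing is hidden. With $D_T=D(P\|Q)$ the relative entropy, the smallest possible *leak per edge* is
$$
\ell(c,\varepsilon)=\inf_A\ \limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \frac{D_T}{KT},
$$
where the infimum is over local equilibrium rules.

The answer comes from reconstruction on trees. Take a Galton–Watson tree with Poisson($c$) offspring. Color the root uniformly, and give each child a uniform color different from its parent's. Let $\psi^R$ be the posterior law of the root color given the tree and the colors at depth $R$. This is a reverse martingale, so it has a limit $\psi$, and in Euclidean norm
$$
\mathbb E|\psi^R-\psi^L|^2\le\Delta_R:=\mathbb E|\psi^R-\psi|^2\quad(L\ge R),\qquad \Delta_R\to0. \tag{1}
$$
With $\tilde\psi$ an independent copy and $\varphi(y)=y\log y$, set
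$$
Y=\frac{1-\psi\cdot\tilde\psi}{1-1/q},\qquad g(c)=\mathbb E\,\varphi(Y). \tag{2}
$$
Define $Y_R$ and $g_R$ in the same way from $\psi^R$.

By Jensen's inequality $g_R$ decreases to $g$. It is also nondecreasing in $c$, because a tree of smaller degree is a random subtree. Each $g_R$ is continuous, so $g$ is nondecreasing and right-continuous.

Since $\mathbb EY=1$, we have $g=0$ exactly when $\psi\cdot\tilde\psi=1/q$ almost surely. Now $\mathbb E(\psi\cdot\tilde\psi-1/q)^2$ is the squared Frobenius norm of the covariance matrix of $\psi$. So $g=0$ exactly when $\psi$ is uniform, and
$$
c_d:=\inf\{c:g(c)>0\}
$$
is the reconstruction threshold. The cavity method identifies it with the clustering transition [5,6]. Finally, write $s_{\rm BP}=\log q+\frac c2\log(1-1/q)$.

**Theorem.** *Let $q\ge3$, $c>0$ and $0<\varepsilon\le1$.*

*(a) For every local equilibrium rule and every fixed $T$,*
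$$
\liminf_{N\to\infty}\frac{D_T}{N}\ \ge\ \frac{\varepsilon c}{2}\,T\,g(c)-s_{\rm BP}. \tag{3}
$$
*For every positive $\kappa$ smaller than the right side, there is an event with $P$-probability $1-o(1)$ and $Q$-probability at most $e^{-\kappa N}$.*

*(b) For every $\delta>0$ there is a local equilibrium rule such that, for all large $N$ and all $T$,*
$$
D_T\le M\,[g(c)+\delta]+KT\,[g((1+\varepsilon)c)+\delta].
$$

*Consequently*
$$
g(c)\le\ell(c,\varepsilon)\le g((1+\varepsilon)c),\qquad \lim_{\varepsilon\to0}\ell(c,\varepsilon)=g(c).
$$
*In particular, $\ell(c,\varepsilon)>0$ if $c>c_d$, and $\ell(c,\varepsilon)=0$ if $(1+\varepsilon)c<c_d$.*

Let us compare this with what is known. The window between the two thresholds is wide for large $q$, where $c_d\sim q\log q$ [7] and $c_c\sim2q\log q$ [8]. For $q=5$ the cavity values are $12.84$ and $13.23$ [6]. On a fixed graph, reconstruction obstructs local relaxation [9], and there has been recent progress on sampling in its absence [10]. For changing graphs, the closest work is that of Ghasemian *et al.* [11] on dynamic block models. There the labels jump independently of the edges, and the predicted threshold, of Kesten–Stigum type, varies with the jump rate.

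Slow relaxation alone does not give (a). It says that $\sigma_t$ is correlated with $\sigma_{t-1}$, but correlations can decay from round to round. When $\varepsilon=1$, no edge survives a round, and Glauber dynamics erases the colors of the vertices that happen to be isolated. What we show is that an observer who guesses $\sigma_0$ once can recompute the belief propagation (BP) messages of the current coloring at every later round. The guess has a fixed cost, while the gain grows with $T$.

***Following the hidden state —*** We use the standard local convergence of planted graphs. Let $B_R(v)$ be the induced ball of radius $R$. Around a random vertex, the colored ball converges to the colored tree above, and two independent vertices give independent trees. The same limit is seen from an endpoint of an edge once that edge is deleted. For $R\ge1$, the number of vertices and edges meeting $B_R(v)$ has second moment at most $C^R$ for large $N$.

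An *index* of $G$ is a pair $i=(v,e)$, where $e$ is an edge at $v$ or $e=\emptyset$. There are $(1+c+o(1))N$ indices. Color the radius-$R$ ball of $v$ in $G-e$ uniformly and properly, subject to agreeing with $\sigma$ at distance exactly $R$. The *message* $\psi^R_i(G,\sigma)$ is the resulting law of the color of $v$.

Whenever a required ball is not a tree, or a normalization vanishes, we use the uniform distribution instead. Only $o(N)$ indices, in expectation, have a cycle within a fixed distance, and we ignore them.

For arrays of probability vectors put $\|x-y\|=N^{-1}\sum_i|x_i-y_i|$. By (1), every planted pair satisfies
$$
\limsup_N\mathbb E\|\psi^R-\psi^L\|\le(1+c)\sqrt{\Delta_R}\qquad(L\ge R). \tag{4}
$$
Call $x$ *$\eta$-accurate* for $(G,\sigma)$ if
$$
\limsup_R\limsup_N\mathbb E\|x-\psi^R(G,\sigma)\|\le\eta .
$$
We say that data containing $G$ *determine the state* of $(G,\sigma)$ if, for every $\eta>0$, some function of the data is $\eta$-accurate.

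Given a tree ball of radius $\rho$ and vectors $x_w$ at its depth-$\rho$ vertices, let $\pi[x]$ be the law on its proper colorings $\tau$ with weights $\prod_wx_w(\tau_w)$. We first check that small errors in $x$ are harmless.

**Lemma 1.** *Let $(G,\sigma)$ and $(G',\sigma)$ be planted pairs, possibly equal, and fix $\rho\ge1$. To each index $i=(v,e)$ of $G'$ attach the radius-$\rho$ ball of $v$ in $G'$ or in $G'-e$. Let each depth-$\rho$ vertex $w$ read its vector from some index of $G$ at $w$. If $x$ is $\eta$-accurate for $(G,\sigma)$, then*
$$
\limsup_R\limsup_N\frac1N\,\mathbb E\sum_i\big\|\pi_i[x]-\pi_i[\psi^R(G,\sigma)]\big\|_{\rm TV}\le\omega_\rho(\eta),
$$
*where $\omega_\rho(\eta)\to0$ as $\eta\to0$.*

*Proof.* Keep only the indices for which $B_{2\rho}(v)$ in $G'$ is a tree with at most $m$ vertices. The discarded fraction is small when $m$ is large. Each index of $G$ is read by at most $m^2$ of those kept.

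On the tree, a posterior gives the true color mass less than $a$ with probability at most $qa$. After discarding a further expected fraction $O(m^2a)$, the coloring $\sigma$ therefore has weight at least $a^m$ under the vectors $\psi^R$. The normalization is then at least $a^m$, so the total variation distance is at most $C_{m,a}\sum_w|x_w-\psi^R_w|$.

Sum over $i$. Then take $m$ large, $a$ small and $\eta$ small, in that order. ∎

The next lemma says that the messages of the old graph can serve as a boundary condition for the new one. Restarting BP from estimated boundary data is a familiar device [12]. No contraction estimate is needed here, because the old messages have exactly the right law.

**Lemma 2 (rewiring).** *Let $(G,\sigma)$ be planted, and let $G'$ come from one rewiring step. If some data determine the state of $(G,\sigma)$, then these data and the observed step determine the state of $(G',\sigma)$.*

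*Proof.* Let $x$ be $\eta$-accurate for $(G,\sigma)$. For an index $i=(v,e)$ of $G'$, take the radius-$\rho$ ball of $v$ in $G'-e$. Consider a depth-$\rho$ vertex $w$ with parent edge $f$. Give it the vector $x_{(w,f)}$ if $f$ is old, and $x_{(w,\emptyset)}$ if $f$ is new. Let $x'_i$ be the marginal of $v$ under $\pi_i[x]$. Define $y_i$ in the same way with $\psi^R(G,\sigma)$ in place of $x$.

Given $\sigma$, the union of $G$ and $G'$ consists of $M+K$ independent edges. With $e$ removed, its local limit at $v$ is a colored Poisson tree with three kinds of edges. They lie in both graphs, in $G$ only, or in $G'$ only, with rates $(1-\varepsilon)c$, $\varepsilon c$ and $\varepsilon c$. The vector that $y_i$ uses at $w$ is computed from the $G$-edges below $w$.

Condition on the colored $G'$-ball. The subtrees below its depth-$\rho$ vertices are independent. In each of them the $G$-component and the $G'$-component of $w$ have the same law, that of a Poisson($c$) tree colored from $\sigma_w$. Had we used the $G'$-components, the marginal at $v$ would have been $\psi_i^{\rho+R}(G',\sigma)$. Moreover, $\psi^\rho_i(G',\sigma)$ is a function of the colored ball. So in the limit
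$$
\big(y_i,\ \psi_i^\rho(G',\sigma)\big)\ \overset{d}{=}\ \big(\psi^{\rho+R},\ \psi^\rho\big).
$$
By (1), the mean square distance between the two entries is at most $\Delta_\rho$.

Together with Lemma 1 and (4), this shows that $x'$ is accurate to $2(1+c)\sqrt{\Delta_\rho}+2\omega_\rho(\eta)$. Take $\rho$ large and then $\eta$ small. ∎

The private randomness of the rule does not help either. The proof adapts the finite-speed-of-propagation idea of [9].

**Lemma 3 (recoloring).** *Let $(G,\sigma)$ be planted, and let $\sigma'=A(G,\sigma,\xi)$ for a local equilibrium rule. Data that determine the state of $(G,\sigma)$ also determine the state of $(G,\sigma')$.*

*Proof.* Fix $R,r\ge1$, put $\rho=R+r$, and let $L>\rho$. Define the arrays
$$
F=\psi^R\big(G,A_r(G,\sigma,\xi)\big),\qquad F'=\psi^{2L}\big(G,A_L(G,\sigma,\xi)\big).
$$
A disagreement between $A$ and $A_r$ affects only the entries of $F$ within distance $R$ of it. By Cauchy–Schwarz, after enlarging $C$,
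$$
\limsup_N\mathbb E\|F-\psi^R(G,\sigma')\|\le C^R\sqrt{\theta_r}. \tag{5}
$$
Likewise $F'$ is within $C^{2L}\sqrt{\theta_L}$ of $\psi^{2L}(G,\sigma')$, and this tends to zero with $L$. Since $(G,\sigma')$ is planted, (4) gives
$$
\limsup_L\limsup_N\mathbb E\|F-F'\|\le\gamma:=C^R\sqrt{\theta_r}+(1+c)\sqrt{\Delta_R}.
$$

Now condition on $G$, and take $i=(v,e)$ with $B_{2L}(v)$ a tree. Let $\mathcal F$ be generated by the values of $(\sigma,\xi)$ at distance at least $L$ from $v$. The vector $F'_i$ is $\mathcal F$-measurable, so
$$
\mathbb E\big|F_i-\mathbb E[F_i\mid\mathcal F]\big|\le2\,\mathbb E|F_i-F'_i|.
$$
On the other hand, $F_i$ depends only on $(\sigma,\xi)$ in $B_\rho(v)$. By the Markov property of $\mu_G$, the colors there have conditional law $\pi_i[\psi^{L-\rho}(G,\sigma)]$, where each boundary vertex uses its message with the parent edge deleted. The labels there are independent of these colors and of $\mathcal F$.

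Let $x$ be $\eta$-accurate for $(G,\sigma)$. Define $x'_i$ as the average of $F_i$ over fresh labels and over colors drawn from $\pi_i[x]$. This is a function of the data. By Lemma 1, as $N$ and then $L$ tend to infinity, $x'$ is within $2\omega_\rho(\eta)$ of the array of conditional expectations. It is therefore within $2\gamma+2\omega_\rho(\eta)$ of $F$.

By (4) and (5), $x'$ is $(3\gamma+2\omega_\rho(\eta))$-accurate for $(G,\sigma')$. Choose $R$, then $r$, then $\eta$. ∎

***Detection above the clustering threshold —*** We prove (a). By (4), the pair $(G_0,\sigma_0)$ determines its own state. Apply Lemmas 3 and 2 alternately. For each $t\le T$ and any $\eta>0$, we obtain an array $x^t$ that is $\eta$-accurate for $(G_{t-1},\sigma_t)$. It is a function of $\sigma_0$ and of the observations before round $t$. Extend this function arbitrarily to inputs of probability zero.

Fix $a\in(0,1)$ and score a pair of vertices by
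$$
y_t(u,v)=a+(1-a)\,\frac{1-x^t_{(u,\emptyset)}\cdot x^t_{(v,\emptyset)}}{1-1/q}\ \in[a,3/2].
$$
Let $\bar y_t$ be its average over pairs $u\ne v$. For a nonconstant assignment $\tau$, compute these scores with $\tau$ in place of $\sigma_0$, and put
$$
\Gamma_\tau=\prod_{(u,v)\in G_0}\frac{N(N-1)\mathbf 1\{\tau_u\ne\tau_v\}}{b(\tau)}\ \prod_{t=1}^T\ \prod_{(u,v)\text{ new in round }t}\frac{y_t(u,v)}{\bar y_t},
\qquad \Gamma=q^{-N}\sum_\tau\Gamma_\tau .
$$
The statistic $\Gamma$ depends only on the observations. Under $Q$ each factor has conditional mean one. Hence $\mathbb E_Q\Gamma\le1$ and $Q(\Gamma\ge e^{\kappa N})\le e^{-\kappa N}$.

Under $P$, keep only the term $\tau=\sigma_0$. Its first product, multiplied by $q^{-N}$, equals $e^{-Ns_{\rm BP}+o(N)}$ with high probability. Given the past and $\sigma_t$, the new edges of round $t$ are independent and $\log y_t$ is bounded. So the logarithm of the round-$t$ product, divided by $K$, is in probability within $o(1)$ of
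$$
\frac1{b(\sigma_t)}\sum_{u,v}\mathbf 1\{\sigma_t(u)\ne\sigma_t(v)\}\log y_t(u,v)-\log\bar y_t. \tag{6}
$$

For balanced $\sigma_t$, replacing $x^t$ by $\psi^R(G_{t-1},\sigma_t)$ changes (6) by $O_a(\|x^t-\psi^R\|)$. After this replacement local convergence applies. Two independent roots have different colors with conditional probability $1-\psi^R\cdot\tilde\psi^R$. Thus $\bar y_t\to1$, and (6) converges in probability to
$$
\mathbb E\big[Y_R\log(a+(1-a)Y_R)\big].
$$
This tends to $g(c)$ as $R\to\infty$ and then $a\to0$.

Given $\kappa$, choose $a$ small, then $\eta$ small, then $R$ large. By Markov's inequality, all $T$ errors $\|x^t-\psi^R\|$ are at most $\sqrt\eta$, except with probability $2T\sqrt\eta+o(1)$. It follows that
$$
P(\Gamma\ge e^{\kappa N})\ge1-2T\sqrt\eta-o(1).
$$
Letting $\eta\to0$ slowly with $N$ gives the required event $\mathcal E$. Finally, $D_T\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$ gives (3), which is trivial when its right side is not positive. ∎

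For $c>c_d$, any $T>2s_{\rm BP}/(\varepsilon c\,g(c))$ therefore suffices for detection, whatever the local equilibrium rule.

***The quietest local dynamics —*** We prove (b). The rule has parameters $R$, $m$ and $S$. Call $w$ *admissible* if $B_{2R+1}(w)$ has at most $m$ vertices. Give each admissible vertex a Poisson clock of rate one. When it rings, redraw the colors in $B_R(w)$ from $\mu_G$ conditioned on the colors outside. Denote this kernel by $\Pi_w$. Run the dynamics for a time $s\le S$, chosen below.

This rule preserves $\mu_G$. Influence travels along chronological chains of rings whose consecutive centers are within distance $2R+1$. The expected number of chains of length $j$ ending in a block that contains $v$ is at most $(mS)^j/j!$. Such a chain reaches distance at most $j(2R+1)$, so the rule is local.

We choose $s$ so that the output is locally in equilibrium even for someone who knows the input. The use of entropy dissipation for this purpose goes back to Holley; see also [13].

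Let $(G,\tau)$ be planted, and let $\nu_s$ be the law of the coloring at time $s$ given $(G,\tau)$. By convexity,
$$
\frac{d}{ds}D(\nu_s\|\mu_G)\le\sum_w\big[D(\nu_s\Pi_w\|\mu_G)-D(\nu_s\|\mu_G)\big]=-\sum_wD(\nu_s\|\nu_s\Pi_w),
$$
where the sums are over admissible $w$. Also $D(\nu_0\|\mu_G)\le N\log q$. Integrate, take expectations, and apply the Pinsker and Cauchy–Schwarz inequalities. We obtain a deterministic time $s=s_N\le S$ at which $\nu=\nu_s$ satisfies
$$
\frac1N\,\mathbb E\sum_w\|\nu-\nu\Pi_w\|_{\rm TV}\le\sqrt{\frac{\log q}{2S}}. \tag{7}
$$

Fix a small $a>0$. Say that $\sigma$ is *flat* on a set $\Lambda$ if, under $\nu$ conditioned on $\sigma$ outside $\Lambda$, every proper extension has probability within a factor $1\pm a$ of uniform.

Let $w_1,\dots,w_k$ be admissible and at mutual distance greater than $2R+1$. Their blocks are disjoint and nonadjacent, so $\Pi_{w_1}\cdots\Pi_{w_k}$ redraws $\Lambda=\bigcup_hB_R(w_h)$ uniformly. A conditional law that is not flat is at distance at least $aq^{-km}$ from uniform. The triangle inequality and contraction of total variation then give
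$$
\nu(\sigma\text{ is not flat on }\Lambda)\le\frac{q^{km}}a\sum_{h=1}^k\|\nu-\nu\Pi_{w_h}\|_{\rm TV}. \tag{8}
$$

By the chain rule, $D_T$ is a sum of one term per observed edge. Consider a round with current graph $G$, in which $\tau$ has been recolored to $\sigma$ and a list $J$ of $j<K$ new edges has appeared. Let $(u,v)$ be an independent uniform pair of distinct vertices, and put
$$
Z=N(N-1)\mathbf 1\{\sigma_u\ne\sigma_v\}/b(\sigma).
$$
The term of the next edge is $\mathbb E\,\varphi(\mathbb E[Z\mid\text{observations so far},u,v])$.

Let $H=G\cup J$, and let $W$ be the set of vertices at $H$-distance less than $R$ from $u$ or $v$. Reveal also $\tau$ and the values of $\sigma$ outside $W$, and call the resulting information $\mathcal H$. By Jensen's inequality the term is at most $\mathbb E\,\varphi(\mathbb E[Z\mid\mathcal H])$. Given $\mathcal H$, the colors in $W$ have law proportional to
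$$
\nu(\sigma)\ \mathbf 1\{\sigma\text{ is proper on }J\}\ b(\sigma)^{-j}. \tag{9}
$$

Let $\mathcal G$ be the event that $\sigma$ is balanced and that the $H$-balls of radius $3R+1$ around $u$ and $v$ are disjoint trees with at most $m$ vertices in total. For large $m$ it has probability at least $1-a-o(1)$, uniformly in $j$.

On $\mathcal G$, define the *centers* $w_1=u,\ w_2=v,\ w_3,\dots,w_k$ by adding, in order of depth, every vertex of depth at most $R$ whose parent edge lies in $J$. The centers are admissible in $G$. They are at mutual $G$-distance greater than $2R+1$, because the two trees are disjoint and a tree path between two centers uses an edge of $J$. The union $\Lambda$ of their radius-$R$ balls in $G$ contains $W$.

The centers depend on $\sigma$, but their law is spread out enough for (8) to apply. Condition on $(G,\tau,\sigma)$ with $\sigma$ balanced, and fix an admissible sequence $w_1,\dots,w_k$. For it to be the list of centers we need $(u,v)=(w_1,w_2)$. Each later $w_h$ must also be joined, by its own edge of $J$, to one of at most $m^2$ vertices in the earlier blocks. This has probability at most
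$$
\frac1{N(N-1)}\left(\frac{2Km^2}{b(\sigma)}\right)^{k-2}\le\left(\frac{C_m}{N}\right)^k .
$$
Multiply by (8), sum over the separated admissible sequences with $k\le m$, and use (7). The result is
$$
\mathbb P(\mathcal G,\ \sigma\text{ is not flat on }\Lambda)\le C_{m,a}/\sqrt S,
$$
with a constant independent of $S$, $N$ and $j$. Choose $S$ to make this at most $a$.

Suppose that $\mathcal G$ holds and $\sigma$ is flat on $\Lambda$. Changing the colors in $W$ changes $b(\sigma)$ by $O(N^{2/3})$, and so changes $b(\sigma)^{-j}$ by a factor $1+o(1)$. Thus (9) is within $O(a)+o(1)$, in total variation, of the uniform law on extensions that are proper for $H$. Under that law $\sigma_u$ and $\sigma_v$ are independent, which gives
$$
\mathbb E[Z\mid\mathcal H]=\frac{1-\psi^R_{(u,\emptyset)}(H,\sigma)\cdot\psi^R_{(v,\emptyset)}(H,\sigma)}{1-1/q}+O(a)+o(1).
$$

The remaining event has probability at most $2a+o(1)$. We always have $Z\le N$, and $Z\le2$ when $\sigma$ is balanced. So $\mathbb E[Z\mid\mathcal H]\le3$ except with probability $Ne^{-\Omega(N^{1/3})}$, and the remaining event contributes $O(a)+o(1)$.

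The graph $H$ has average degree at most $(1+\varepsilon)c+o(1)$. By local convergence, monotonicity of $g_R$ and uniform continuity of $\varphi$ on $[0,3]$, the term is at most
$$
g_R((1+\varepsilon)c)+\zeta(a)+o(1),
$$
where $\zeta(a)\to0$ as $a\to0$. The bound is uniform in $j$, as one sees along subsequences on which $j/N$ converges. By stationarity it is the same in every round.

For the edges of $G_0$, repeat the computation with $G$ empty, $j<M$ and $\nu\propto b^M$. A balanced coloring is then flat on every bounded set, and each term is at most $g_R(c)+\zeta(a)+o(1)$. Choosing $R$, $a$, $m$ and $S$ in this order proves (b). The last assertions of the Theorem follow from (a), (b) and the right-continuity of $g$. ∎

***Conclusion —*** For local equilibrium rules and slow rewiring, the least possible leak is $g(c)$ per replaced edge, and it becomes positive at $c_d$. The proofs also describe what a disclosure of the secret does. Above $c_d$, one disclosure lets the observer predict new edges better than chance at any fixed later round. When $(1+\varepsilon)c<c_d$, the bound on the new edges holds even if $\sigma_{t-1}$ is disclosed before every round $t$.

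The rate has a cavity interpretation, which the proofs do not use. If $\Sigma(c)$ is the complexity of the equilibrium clusters, the cavity formulas give $g(c)=-2\Sigma'(c)$ for $c_d<c<c_c$. Each new edge then reveals exactly the cluster entropy that it destroys.

Locality is essential. If $\sigma_t$ were a fresh sample from $\mu_{G_{t-1}}$, a round would be no more visible than one planted graph of degree $(1+\varepsilon)c$, which is quiet below $c_c$. The Theorem does not cover moves that leave equilibrium or dynamics whose duration grows with $N$. For fixed $\varepsilon$ it also leaves open the interval $c_d/(1+\varepsilon)\le c\le c_d$.

Finally, our test sums over all initial colorings and takes exponential time. For a single graph, efficient recovery is predicted to begin at $c_l=(q-1)^2$ [1]. Where it begins for a changing graph is an open question.
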